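# Efficient Parametric Inference in Second-order Stochastic Differential Equations from Noisy and Irregular Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the drift and diffusion parameters of an ergodic second-order stochastic differential equation (SDE) from linear measurements of its path. The measurements may be positions, velocities or local averages, taken at irregular times and corrupted by Gaussian errors of varying size. They need only determine the state on a time scale $\delta\to0$, while the horizon $T$ grows. We construct an explicit estimator that is asymptotically normal when $T\delta\to0$. For mixing processes, a bias-corrected version is asymptotically normal with no relation between $T$ and $\delta$. We also prove local asymptotic normality, which shows that both estimators are efficient. For positions recorded at step $h$ with errors of fixed size, the drift is estimated as accurately as from a continuous record, and the optimal rate for the diffusion matrix is $\sqrt T\,h^{-1/8}$. For exact positions, the variance factor $9/4$ of the Strang splitting estimators is lowered to the optimal value $2$, whatever the spacing of the observations.

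## 1 Introduction

Inertial systems under random forcing, such as molecules in a solvent or migrating cells, are commonly modeled by second-order SDEs. The state $Y_t=(X_t,V_t)$ consists of a position and a velocity in $\mathbb R^d$ and solves
$$
dX_t=V_t\,dt,\qquad dV_t=F(Y_t;\beta)\,dt+\Sigma\,dW_t,\qquad Y_0=y_0. \tag{1}
$$
The aim is to estimate $\beta$ and $\Gamma=\Sigma\Sigma^\top$ from data collected on $[0,T]$.

Our starting point is Theorem 3.2 of Pilipovic, Samson and Ditlevsen (2024), henceforth PSD. For exact observations at the times $kh$, $k\le N$, it shows that four Strang splitting estimators are asymptotically normal if $h\to0$, $Nh\to\infty$ and $Nh^2\to0$. When only positions are observed, the variance of the diffusion estimator carries a factor $9/4$.

Real records are seldom exact, and small errors matter in this model. When $F=0$, a second difference of positions has covariance $\frac23h^3\Gamma$, and errors with covariance $\tau^2\Lambda$ add $6\tau^2\Lambda$ to it. Squared second differences therefore estimate $\Gamma+9\tau^2h^{-3}\Lambda$. We prove a theorem that allows such errors and irregular sampling, identifies the optimal variance, and does not restrict the growth of $T$.

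### Literature review

For exact equidistant positions, the factor $9/4$ and the condition $Nh^2\to0$ go back to Gloter (2006) and Samson and Thieullen (2012). Iguchi and Beskos (2023) weakened the design condition to $Nh^p\to0$, for any fixed $p$, when all coordinates are observed exactly. On a fixed horizon, Gloter and Gobet (2008) and Fukasawa and Ogihara (2020) proved local asymptotic mixed normality for the diffusion parameter under exact partial observations. The lower bound $2$ in that setting is theirs.

Measurement errors have been studied mainly for elliptic diffusions, by Gloter and Jacod (2001) on a fixed horizon and by Nakakita and Uchida (2018) in the ergodic case. For second-order models with errors, Baltazar-Larios and Sørensen (2010) gave a simulated EM algorithm, and Brückner, Ronceray and Broedersz (2020) gave corrected finite-difference estimators. Ruzayqat, Bortz and Dukić (2026) proposed an instrumental-variable estimator, applied it to a Langevin equation, and proved asymptotic normality for the drift under rate conditions on the step and the error level.

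Efficiency under errors is well understood in Gaussian models. See Sabel and Schmidt-Hieber (2014), whose examples include integrated fractional Brownian motion, and arXiv:2612.19977 for Gaussian fields. We know of no efficiency theory for the nonlinear model (1) with measurement errors.

### Approach

We cut $[0,T]$ into windows of length about one. In each window we diagonalize the signal and error covariances simultaneously, as Sabel and Schmidt-Hieber (2014) do, and estimate $\Gamma$ from the resulting Gaussian score. The drift is estimated from locally reconstructed states, with the index shift of Gloter (2006) and Samson and Thieullen (2012).

This estimator has the optimal fluctuations, but its bias may be much larger. We remove the bias by an iteration taken from indirect inference (Gouriéroux, Monfort and Renault, 1993; Kuk, 1995), using medians as in Andrews (1993). The main difficulty is to show that this costs no variance, since a general design offers no expansion of the bias.

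To overcome it, we represent the derivative of the law of the data by a martingale weight. Malliavin weights were used for likelihood expansions by Gobet (2002), and revealing the state at the ends of blocks is a device of Gloter and Jacod (2001) and Gloter and Gobet (2008). Our weight is arranged so that its leading term is the Gaussian score for every design. It yields both the local constancy of the bias and the likelihood expansion.

### Main results

1. We prove consistency and asymptotic normality for a general class of noisy and irregular observation schemes, and we treat an unknown error covariance.
2. The explicit estimator needs $T\delta\to0$, which is $Nh^2\to0$ in the setting of PSD. The corrected estimator needs no design condition if the process is mixing.
3. We prove local asymptotic normality under the same hypotheses, so the rates and variances are optimal.
4. We compute these rates and variances for exact data at arbitrary times and for equidistant positions at every error level.

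### Outline

Section 2 describes the observations, assumptions and estimators. Section 3 states the main theorems, and Section 4 applies them to particular designs. Section 5 collects the technical results. Sections 6 and 7 discuss and conclude. All proofs are in the Appendix.

### Notation

We write $|\cdot|$ for Euclidean and Frobenius norms, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. The inner product and norm of square-integrable functions of time are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. Positive constants $c,C$ may depend on $q$, but not on $N$, the window or the parameter. The Euclidean projection onto the relevant closed parameter set is $\Pi$.

## 2 Problem setup

We take $\Sigma=\Gamma^{1/2}$ and observe
$$
O_k=\int X_t\,\mu_k(dt)+\int V_t\,\mu_k'(dt)+\tau_k\Lambda^{1/2}\epsilon_k,\qquad k=1,\dots,N. \tag{2}
$$
Here $\mu_k,\mu'_k$ are known finite signed measures on $[0,T]$ and $\tau_k\ge0$ are known numbers. All of them may depend on $N$. The $\epsilon_k$ are independent $\mathcal N(0,I_d)$ vectors, independent of $W$.

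Put $\sigma=\operatorname{vech}\Gamma$ and $\lambda=\operatorname{vech}\Lambda$. Let $\alpha=\sigma$ if $\Lambda$ is known and $\alpha=(\sigma,\lambda)$ otherwise. The parameter $\theta=(\beta,\alpha)$ ranges over the closure of a bounded open convex set $\Theta=\Theta_\beta\times\Theta_\alpha$. The matrices $\Gamma$ and $\Lambda$ are positive definite on $\overline\Theta$, and the true value is $\theta_0\in\Theta$.

### 2.1 Example: The Kramers oscillator

The example of PSD is $d=1$ and
$$
F(x,v;\beta)=-\eta v-U'(x),\qquad U(x)=-ax^2/2+bx^4/4,\qquad \beta=(\eta,a,b).
$$
If $\overline\Theta_\beta\subset(0,\infty)^3$, it satisfies the conditions (A1)–(A3) and (M) below. This is checked in Appendix A.3.

### 2.2 Observation schemes

Partition $[0,T]$ into *cells* $I_l=[u_l,u_{l+1}]$ with lengths in $[\delta/2,\delta]$, where $\delta\le1\le T$. We require that each measurement can be assigned to one cell containing the supports of $\mu_k$ and $\mu'_k$. Group consecutive cells into *windows* $[T_{j-1},T_j]$ with lengths in $[1,3]$.

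A linear combination of measurements supported in $[u,u']$ can be written as
$$
\sum_kc_kO_k=c_xX_u+c_vV_u+\int_u^{u'}\varphi(t)\,dV_t+\sum_kc_k\tau_k\Lambda^{1/2}\epsilon_k,
$$
with known scalars $c_x,c_v$ and a known bounded function $\varphi$. Its signal and error are measured by the quadratic forms
$$
Q_1=\|\varphi\|^2,\qquad Q_2=\sum_kc_k^2\tau_k^2 .
$$
A *contrast* is a combination within one window with $c_x=c_v=0$. Contrasts with $Q_1+Q_2=0$ vanish, and we identify them with zero.

In each window, choose a basis of contrasts that is orthonormal for $Q_1+Q_2$ and diagonalizes $Q_1$, with eigenvalues $s_i\in[0,1]$. Its elements have the form
$$
Z_i=\sqrt{s_i}\int e_i\,dV+\sqrt{1-s_i}\,\Lambda^{1/2}\zeta_i. \tag{3}
$$
The functions $e_i$ are orthonormal and supported in their window. The $\zeta_i$ are independent $\mathcal N(0,I_d)$ vectors, independent of $W$. When $s_i\in\{0,1\}$, the unused $e_i$ or $\zeta_i$ is chosen to keep these properties.

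Summing over all windows, define the effective sample sizes
$$
n=\sum_is_i^2,\qquad n'=\sum_i(1-s_i)^2 .
$$

### 2.3 Assumptions

**(A1)** The derivatives $\partial_\beta^kF$, $0\le k\le3$, and $\partial_y\partial_\beta^kF$, $0\le k\le2$, are continuous on $\mathbb R^{2d}\times\overline\Theta_\beta$ and grow at most polynomially in $y$, uniformly in $\beta$.

**(A2)** Solutions of (1) do not explode, and $\sup_\theta\sup_{t\ge0}\mathbb E_\theta|Y_t|^q<\infty$ for all $q$. Under $\theta_0$ there is a unique invariant probability $\nu_0$.

**(A3)** If $F(\cdot;\beta)=F(\cdot;\beta_0)$ $\nu_0$-a.e., then $\beta=\beta_0$. Moreover,
$$
C_\beta=\int\partial_\beta F(y;\beta_0)^\top\Gamma_0^{-1}\partial_\beta F(y;\beta_0)\,\nu_0(dy)
$$
is invertible.

**(A4)** Each cell $I_l$ has combinations $\widehat X_l$ and $\widehat V_l$ of its own measurements, with $(c_x,c_v)=(1,0)$ and $(0,1)$ respectively, and with $Q_1+Q_2\le C\delta$.

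**(A5)** If $\Lambda$ is unknown, then $n'\ge cn$ and $\sum_is_i(1-s_i)\le(1-c)\sqrt{nn'}$.

Assumption (A4) says that $\widehat Y_l=(\widehat X_l,\widehat V_l)$ recovers $Y_{u_l}$ up to an error of order $\sqrt\delta$. We call $\delta$ the *resolution*. Assumption (A5) says that the errors are visible and can be told apart from the signal.

Asymptotic normality requires **one** of the following two conditions.

**(D)** $T\delta\to0$.

**(M)** $\sum_{k\ge1}\mathfrak a(k)^{1/2}<\infty$, where $\mathfrak a(k)$ is the supremum over $\theta$ and $t$ of the strong mixing coefficient between $(Y_u)_{u\le t}$ and $(Y_u)_{u\ge t+k}$.

### 2.4 Estimators

#### 2.4.1 The explicit estimator

If $F=0$, the $Z_i$ are independent centered Gaussian vectors with covariances $\Omega(s_i;\alpha)$, where $\Omega(s;\alpha)=s\Gamma+(1-s)\Lambda$. Let $\partial_p$ be the derivative in the $p$-th coordinate of $\alpha$, and put $H_p=\frac12\Omega^{-1}(\partial_p\Omega)\Omega^{-1}$. The score and information of this Gaussian model are given by
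$$
\ell_p(s,z;\alpha)=\operatorname{Tr}\{H_p(s;\alpha)(zz^\top-\Omega(s;\alpha))\},\qquad
[J_N(\alpha)]_{pp'}=\sum_i\operatorname{Tr}(H_p\,\partial_{p'}\Omega)(s_i;\alpha).
$$
We take two scoring steps from an arbitrary fixed $\gamma_0\in\Theta_\alpha$:
$$
\mathcal S(\gamma)=\gamma+J_N(\gamma)^{-1}\sum_i\ell(s_i,Z_i;\gamma),\qquad
\gamma_1=\Pi\mathcal S(\gamma_0),\qquad \tilde\alpha_N=\Pi\mathcal S(\gamma_1).
$$
For exact data, the resulting $\tilde\Gamma_N$ is the projected average of the $Z_iZ_i^\top$.

For the drift, let
$$
M_j(\beta)=\sum_l\big\{|I_l|\,F(\widehat Y_{l-1};\beta)-2(\widehat V_{l+1}-\widehat V_l)\big\}F(\widehat Y_{l-1};\beta)^\top,
$$
where the sum is over those $l$ for which $I_{l-1},I_l,I_{l+1}$ lie in window $j$. Put $M=\sum_jM_j$, and let $\tilde\beta_N$ be a measurable minimizer of $\operatorname{Tr}(\tilde\Gamma_N^{-1}M(\beta))$ over $\overline\Theta_\beta$. The explicit estimator is $\tilde\theta_N=(\tilde\beta_N,\tilde\alpha_N)$.

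#### 2.4.2 The corrected estimator

Let $b_N(\theta)$ be the vector of coordinatewise lower medians of $\tilde\theta_N-\theta$ under $\mathbb P_\theta$. This deterministic function is specified by the model (1), including $y_0$, and by the design (2). Define
$$
\theta^{(0)}=\tilde\theta_N,\qquad\theta^{(k+1)}=\Pi\big(\tilde\theta_N-b_N(\theta^{(k)})\big),\qquad\hat\theta_N=\theta^{(\lceil\log_2T\rceil+1)} .
$$

## 3 Main results

Limits are taken as $N\to\infty$. All three theorems assume (A1)–(A5), $\delta\to0$ and $T\to\infty$.

**Theorem 3.1 (Consistency).** Under $\mathbb P_{\theta_0}$, $\tilde\theta_N\to\theta_0$ in probability.

**Theorem 3.2 (Asymptotic normality).** If (D) or (M) holds, then under $\mathbb P_{\theta_0}$,
$$
\begin{bmatrix}(TC_\beta)^{1/2}(\hat\beta_N-\beta_0)\\ J_N(\alpha_0)^{1/2}(\hat\alpha_N-\alpha_0)\end{bmatrix}\xrightarrow{d}\mathcal N(0,I).
$$
If (D) holds, the same is true of the explicit estimator $\tilde\theta_N$.

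To state optimality, let $R_\alpha$ be the diagonal matrix with entries $\sqrt n$ for $\sigma$ and $\sqrt{n'}$ for $\lambda$. Put
$$
R_N=\operatorname{diag}(\sqrt T\,I,R_\alpha),\qquad\bar J_N=R_\alpha^{-1}J_NR_\alpha^{-1},\qquad\mathcal I_N=\operatorname{diag}(C_\beta,\bar J_N(\alpha_0)).
$$
Let $P^N_\theta$ be the law of $(O_1,\dots,O_N)$.

**Theorem 3.3 (Local asymptotic normality).** If (D) or (M) holds, then for every bounded sequence of vectors $z_N$, under $\mathbb P_{\theta_0}$,
$$
\log\frac{dP^N_{\theta_0+R_N^{-1}z_N}}{dP^N_{\theta_0}}=z_N^\top\mathcal I_NR_N(\hat\theta_N-\theta_0)-\tfrac12z_N^\top\mathcal I_Nz_N+o_P(1).
$$

Consider any subsequence on which $\mathcal I_N\to\mathcal I$. By Le Cam's third lemma, $\hat\theta_N$ is regular with limit $\mathcal N(0,\mathcal I^{-1})$. By Hájek's convolution theorem, the limit of any other regular estimator is this law convolved with another. Thus $\hat\theta_N$ is efficient, and so is $\tilde\theta_N$ under (D).

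**Remark 1.** The drift covariance $(TC_\beta)^{-1}$ is that of a continuous, error-free record. The design affects only the diffusion and error parameters, through the computable matrix $J_N$.

**Remark 2.** Under (D), we add to the hypotheses of PSD the time-uniform moment bounds in (A2), and we make the invertibility of $C_\beta$ explicit. We need one derivative in the state instead of three, and no one-sided Lipschitz condition. Mixing is used only to remove (D).

## 4 Application to sampling designs

The resolution of position data is governed by their total precision on short intervals.

**Proposition 4.1.** Suppose that all measurements are taken at single times, and that they include positions $X_{t_k}+\tau_k\Lambda^{1/2}\epsilon_k$. Let $\rho\to0$ and $T\to\infty$. Suppose that, with $1/0=\infty$,
$$
\sum_{t_k\in I}\tau_k^{-2}\ge\rho^{-3}\quad\text{for every open interval }I\subset[0,T]\text{ of length }\rho .
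$$
Then (A4) holds with $3\rho\le\delta\le4\rho$.

By a diagonal argument, such a sequence $\rho$ exists as soon as, for each fixed length, the smallest total precision of an interval of that length tends to infinity.

In the two corollaries we assume (A1)–(A3), $T\to\infty$, and (D) or (M). As in PSD, let
$$
[C_\sigma]_{pp'}=\operatorname{Tr}(\Gamma_0^{-1}\partial_p\Gamma\,\Gamma_0^{-1}\partial_{p'}\Gamma).
$$

**Corollary 4.2 (Exact data).** Let the data be $N$ distinct exact values of $X$ or $V$. Suppose that the largest gap $h$ left in $[0,T]$ by the position times tends to zero. Then one can take $\delta\asymp h$, and
$$
\big(\sqrt T(\hat\beta_N-\beta_0),\ \sqrt N(\hat\sigma_N-\sigma_0)\big)\xrightarrow{d}\mathcal N\big(0,\operatorname{diag}(C_\beta^{-1},2C_\sigma^{-1})\big).
$$

For positions alone, this replaces $9/4$ by $2$. Complete observations supply two measurements per time point, which gives the factor $1$ of PSD. Hence their full estimator for complete observations is efficient, and their other three estimators are not.

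**Corollary 4.3 (Noisy positions).** Let $O_k=X_{kh}+\tau\Lambda^{1/2}\epsilon_k$ and $T=Nh$, with $h\to0$ and $\tau^2h\to0$. Put $\kappa=\tau^2/h^3$.

(i) Assumption (A4) holds with $\delta\asymp h+(\tau^2h)^{1/4}$, and (A5) holds if $\liminf\kappa>0$. With $\Phi(\vartheta)=(2+\cos\vartheta)\Gamma+48\kappa\sin^4(\vartheta/2)\Lambda$,
$$
[J_N]_{pp'}=\frac N{2\pi}\int_0^\pi\operatorname{Tr}(\Phi^{-1}\partial_p\Phi\,\Phi^{-1}\partial_{p'}\Phi)\,d\vartheta+O(T).
$$

(ii) If $\kappa\to\infty$, then, whether or not $\Lambda$ is known,
$$
\big(\sqrt T(\hat\beta_N-\beta_0),\ \sqrt T(\tau^2h)^{-1/8}(\hat\sigma_N-\sigma_0)\big)\xrightarrow{d}\mathcal N\big(0,\operatorname{diag}(C_\beta^{-1},J_\infty^{-1})\big),
$$
where
$$
[J_\infty]_{pp'}=\frac1{2\pi}\int_0^\infty\operatorname{Tr}\{(\Gamma_0+x^4\Lambda_0)^{-1}\partial_p\Gamma\,(\Gamma_0+x^4\Lambda_0)^{-1}\partial_{p'}\Gamma\}\,dx .
$$
For $d=1$, $J_\infty^{-1}=\frac{16\sqrt2}{3}\,\Gamma_0^{7/4}\Lambda_0^{1/4}$.

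The error level $\tau$ may tend to zero, stay fixed, or diverge. The last constant agrees with the Gaussian formula of Sabel and Schmidt-Hieber (2014, Section 3), stated there for Hurst index below $1/4$, when it is evaluated at $1/2$.

## 5 Technical results

We keep the hypotheses of Theorem 3.1. Set $\omega_p(s)=s$ if $p$ is a coordinate of $\sigma$, and $\omega_p(s)=1-s$ if it is a coordinate of $\lambda$. Let $m_{j,p}$ be the sum of $\omega_p(s_i)^2$ over window $j$. Then $n_p=\sum_jm_{j,p}$ equals $n$ or $n'$. The function $H_p$ and each of its $\alpha$-derivatives are Lipschitz in $s$ and bounded by $C\omega_p(s)$.

### 5.1 Contrasts

**Lemma 5.1.**

(i) If $\psi$ is the indicator of a subinterval of a window, then $\|\psi\|^2-\sum_is_i\langle\psi,e_i\rangle^2\le C\delta$.

(ii) For large $N$, $n_p\ge cT/\delta$.

(iii) The eigenvalues of $\bar J_N(\gamma)$ lie in $[c,C]$, and its derivatives of each order are uniformly bounded.

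(iv) Suppose that a space carrying the forms $Q_1,Q_2$ is enlarged by at most $k$ dimensions, with new eigenvalues $\bar s_i$. Then for Lipschitz $g$,
$$
\Big|\sum g(\bar s_i)-\sum g(s_i)\Big|\le k\big(|g(0)|+\operatorname{Lip}g\big).
$$

By (iii), it suffices to prove the theorems along subsequences on which $\mathcal I_N$ converges to a positive definite matrix $\mathcal I$. We assume this from now on.

Call a process $f$ on a window *regular* if it is a functional of $Y$ and, for all $q$,
$$
\|f_t\|_q\le C,\qquad\|f_t-f_u\|_q\le C|t-u|^{1/2}.
$$
It need not be adapted. By (A1) and (A2), $\partial_\beta^kF(Y_t;\beta)$ is regular for $k\le2$. Write
$$
f_i=\int e_if\,dt,\qquad w_i=\int e_i\,dW,\qquad Z_i^\circ=\sqrt{s_i}\,\Sigma w_i+\sqrt{1-s_i}\,\Lambda^{1/2}\zeta_i .
$$
The $Z_i^\circ$ are independent $\mathcal N(0,\Omega(s_i;\alpha))$ vectors, and $Z_i=Z_i^\circ+\sqrt{s_i}f_i$ with $f=F(Y;\beta)$.

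**Lemma 5.2.** Consider any finite system of the form (3) on a window. Let $f$ be regular, let $K$ be a matrix function with $|K(s)|\le C\omega_p(s)$, and put
$$
m=\sum_i\omega_p(s_i)^2,\qquad\mathcal B(f)=\sum_if_i^\top K(s_i)w_i .
$$

(i) $\|\mathcal B(f)\|_q\le C(1+m)^{1/4}$.

(ii) If $f$ is adapted, $K$ is Lipschitz, and the system satisfies Lemma 5.1(i), then $\|\mathcal B(f)\|_q\le C(1+\sqrt{\delta m})$.

(iii) Let $K$ be symmetric and $0\le\varepsilon\le1$. If each $Z_i^\circ$ is replaced by $Z_i^\circ+\varepsilon\sqrt{s_i}f_i$, the change in $\sum_iZ_i^{\circ\top}K(s_i)Z_i^\circ$ satisfies the bounds of (i) and (ii), under the respective hypotheses, multiplied by $\varepsilon$.

### 5.2 Objective functions

The continuous-record counterpart of $M_j$ is
$$
M_j^\circ(\beta)=\int_{T_{j-1}}^{T_j}\{F(Y_t;\beta)\,dt-2\,dV_t\}F(Y_t;\beta)^\top .
$$

**Lemma 5.3.** We have $\|\partial^k_\beta(M_j-M_j^\circ)\|_q\le C\sqrt\delta$ for $k\le2$, and $\|\partial_\beta^kM_j\|_q\le C$ for $k\le3$.

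Below, $\theta_N=(\beta_N,\alpha_N)$ is any deterministic sequence tending to $\theta_0$, and limits are under $\mathbb P_{\theta_N}$.

**Lemma 5.4.** (i) If $g$ is continuous with polynomial growth, then $T^{-1}\int_0^Tg(Y_t)\,dt\to\nu_0(g)$ in $L^1$.

(ii) Let $\rho_j$ be a function of the path and the errors in window $j$. Suppose that $\|\rho_j\|_4^2\le C\delta\pi_j$, where $\sum_j\pi_j\le C$. Then $\|\sum_j\rho_j\|_2\le C\sqrt{T\delta}$. Under (M), also $\|\sum_j(\rho_j-\mathbb E\rho_j)\|_2\le C\sqrt\delta$.

Define $\Delta_N(\theta)=(\Delta_N^\beta,\Delta^\alpha_N)$ by
$$
\Delta_N^\beta=\frac1{\sqrt T}\int_0^T\partial_\beta F(Y_t;\beta)^\top\Sigma^{-1}dW_t,\qquad\Delta_N^\alpha=R_\alpha^{-1}\sum_i\ell(s_i,Z_i^\circ;\alpha).
$$

**Proposition 5.5.** The sequence $\Delta_N(\theta_N)$ is bounded in $L^2$ and converges in law to $\mathcal N(0,\mathcal I)$.

**Proposition 5.6.** The estimator $\tilde\theta_N$ tends to $\theta_0$ in probability. Under (D) or (M), there are deterministic $\theta_N^*$ such that
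$$
|R_N(\theta_N^*-\theta_N)|\le C\sqrt{T\delta},\qquad R_N(\tilde\theta_N-\theta_N^*)=\mathcal I^{-1}\Delta_N(\theta_N)+o_P(1).
$$

### 5.3 Dependence of the law on the parameter

The next result uses neither (D) nor (M).

**Proposition 5.7.** There are random vectors $\Xi_N(\theta)$ such that, for every bounded measurable function $\phi$ of the data and all $\theta,\theta+z\in\Theta$,
$$
\mathbb E_{\theta+z}\phi-\mathbb E_\theta\phi=\int_0^1\mathbb E_{\theta+tz}\big[\phi\,z^\top\Xi_N(\theta+tz)\big]\,dt. \tag{4}
$$
Moreover, $\|R_N^{-1}\Xi_N(\theta)-\Delta_N(\theta)\|_2\le C\delta^{1/4}$ under $\mathbb P_\theta$.

It implies that the bias, however large, is constant on the scale of the statistical error.

**Proposition 5.8.** Under (D) or (M), for every bounded sequence $z_N$,
$$
R_N\{b_N(\theta_N+R_N^{-1}z_N)-b_N(\theta_N)\}\to0 .
$$

## 6 Discussion

The correction involves the exact function $b_N$. It can be approximated by simulating (1) and (2), but we have not analyzed the resulting Monte Carlo and discretization errors. We also make no finite-sample comparison with the Strang splitting estimators, which integrate the linear part of the force exactly and may be preferable for exact data at moderate step sizes.

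As in PSD, the diffusion matrix is constant. This makes the force-free reference model Gaussian. We also use that the errors are Gaussian and that all $d$ coordinates are measured by the same functionals. State-dependent diffusion and nonsynchronous coordinates are not covered.

## 7 Conclusion

For second-order SDEs with additive noise, the asymptotic information splits into two parts. The drift has the information of a continuous record, and the diffusion and error covariances have the information of the force-free Gaussian model. For mixing processes, this holds for every scheme satisfying (A4) and (A5) with $\delta\to0$, however fast the horizon grows, and one estimator attains both bounds.

## Appendix

### A.1 Proofs of results from Section 5

**Proof of Lemma 5.1.** (i) Let $I_l$ and $I_{l'}$ be cells of the window containing the two endpoints of the interval. By (A4), $\widehat V_{l'}-\widehat V_l$ is a contrast with $\|\psi-\varphi\|^2+Q_2\le C\delta$. Write it as $\sum_ic_iZ_i$. Then
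$$
\|\psi-\varphi\|^2+Q_2=\|\psi\|^2-2\sum_ic_i\sqrt{s_i}\langle\psi,e_i\rangle+\sum_ic_i^2\ \ge\ \|\psi\|^2-\sum_is_i\langle\psi,e_i\rangle^2 .
$$

(ii) Let $S=\sum_is_i\,e_i\otimes e_i$ on one window, and let $C$ be the constant in (i). The window contains at least $c/\delta$ disjoint intervals of length $2C\delta$. Their normalized indicators are orthonormal and satisfy $\langle\psi,S\psi\rangle\ge1/2$. Hence $\operatorname{Tr}S^2\ge c/\delta$. Sum over the windows and use (A5).

(iii) In a direction $(\dot\Gamma,\dot\Lambda)$, the quadratic form of $J_N$ is comparable to $\sum_i|s_i\dot\Gamma+(1-s_i)\dot\Lambda|^2$. By (A5), this is comparable to $n|\dot\Gamma|^2+n'|\dot\Lambda|^2$. Each derivative of $[J_N]_{pp'}$ is bounded by $C\sum_i\omega_p(s_i)\omega_{p'}(s_i)\le C\sqrt{n_pn_{p'}}$.

(iv) By Cauchy's interlacing theorem, the two counting functions differ by at most $k$. Now use
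$$
\sum_ig(s_i)=g(0)\,\#\{i\}+\int_0^1g'(s)\,\#\{i:s_i>s\}\,ds.\qquad\blacksquare
$$

**Proof of Lemma 5.2.** We have $\mathcal B(f)=\langle f,\chi\rangle$, where $\chi=\sum_ie_iK(s_i)w_i$ is Gaussian. It satisfies $\mathbb E\|\chi\|^2\le Cm$, and its covariance operator has norm at most $C$. Split the window into $k$ equal intervals, and let $f^k$ be $f$ frozen at their left endpoints. Cauchy–Schwarz and the equivalence of Gaussian moments give
$$
\|\mathcal B(f-f^k)\|_q\le C\sqrt{m/k}.
$$

(i) The projection of $\chi$ onto the step functions on this grid has mean squared norm at most $Ck$. Thus $\|\mathcal B(f^k)\|_q\le C\sqrt k$. Take $k=\lceil\sqrt{1+m}\,\rceil$.

(ii) Take $k=\lceil1/\delta\rceil$. Write $f^k=\sum_{l=0}^{k-1}d_l\psi_l$, where $\psi_l$ is the indicator of the interval from the $l$-th grid point to the end of the window. Then $\|d_0\|_q\le C$, and $\|d_l\|_q\le C\sqrt\delta$ for $l\ge1$. We have
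$$
\mathcal B(f^k)=\int(f^k)^\top K(1)\,dW+\sum_ld_l^\top\Upsilon_l,\qquad
\Upsilon_l=\sum_i\langle\psi_l,e_i\rangle K(s_i)w_i-K(1)\int\psi_l\,dW .
$$
The Itô integral is bounded in $L^q$. Each $\Upsilon_l$ is centered Gaussian, and by Lemma 5.1(i),
$$
\mathbb E|\Upsilon_l|^2\le C\Big\{\sum_i(1-s_i)^2\langle\psi_l,e_i\rangle^2+\|\psi_l\|^2-\sum_i\langle\psi_l,e_i\rangle^2\Big\}\le C\delta .
$$
By Hölder's inequality, the sum over $l$ has $L^q$ norm at most $C(\sqrt\delta+k\delta)\le C$.

(iii) The change equals
$$
2\varepsilon\sum_if_i^\top s_iK(s_i)\Sigma w_i+2\varepsilon\sum_i\sqrt{s_i(1-s_i)}\,f_i^\top K(s_i)\Lambda^{1/2}\zeta_i+\varepsilon^2\sum_is_if_i^\top K(s_i)f_i .
$$
Parts (i) and (ii) apply to the first sum. Given $Y$, the second sum is centered Gaussian with variance at most $C\|f\|^2$. The third is at most $C\|f\|^2$ in absolute value. ∎

**Proof of Lemma 5.3.** Let $\mathcal G_l$ be generated by $W$ up to time $u_l$ and by the errors of the cells before $I_l$. By (A4), $\widehat Y_{l-1}$ is $\mathcal G_l$-measurable, and $\|\widehat Y_{l-1}-Y_t\|_q\le C\sqrt\delta$ for $t\in I_{l-1}\cup I_l$.

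Write $r_l=\widehat V_l-V_{u_l}=r_l'+r_l''$, where $r_l''=\int\varphi F\,dt$ is the contribution of the force. Then $\|r_l''\|_q\le C\delta$. The variable $r_l'$ is centered Gaussian, $\mathcal G_{l+1}$-measurable and independent of $\mathcal G_l$, with $\|r_l'\|_q\le C\sqrt\delta$.

Let $g$ be a coordinate of $\partial^k_\beta F$ with $k\le2$, and put $g_l=g(\widehat Y_l)$. By the Burkholder–Davis–Gundy (BDG) inequality,
$$
\Big\|\sum_lg_{l-1}(V_{u_{l+1}}-V_{u_l})-\int_{T_{j-1}}^{T_j}g(Y_t)\,dV_t\Big\|_q\le C\sqrt\delta .
$$
Summation by parts turns $\sum_lg_{l-1}(r_{l+1}-r_l)$ into $\sum_l(g_{l-2}-g_{l-1})r_l$, plus two boundary terms of order $\sqrt\delta$. The part with $r_l'$ is a sum of $O(1/\delta)$ martingale differences of order $\delta$. The part with $r_l''$ has $O(1/\delta)$ terms of order $\delta^{3/2}$. Both are $O(\sqrt\delta)$ in $L^q$. The Riemann sums of $\partial_\beta^k(FF^\top)$ also have error $O(\sqrt\delta)$, which proves the first claim.

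For the second claim, each of $V_{u_{l+1}}-V_{u_l}$, $r_l$ and $r_{l+1}$ is a martingale difference of order $\sqrt\delta$ plus a term of order $\delta$. Applying BDG to the three sums separately requires only $\|g_{l-1}\|_q\le C$, which holds for $k\le3$. ∎

**Proof of Lemma 5.4.** (i) By (A2), the occupation measures $\nu_N$ of $Y$ on $[0,T]$ are tight as random measures. Let $\mathcal A_\theta$ be the generator of (1). For $\phi\in C_c^\infty$, Itô's formula gives $\nu_N(\mathcal A_{\theta_N}\phi)\to0$ in $L^2$, and $\mathcal A_{\theta_N}\phi\to\mathcal A_{\theta_0}\phi$ uniformly. By separability, every limit in law $\nu$ almost surely satisfies $\nu(\mathcal A_{\theta_0}\phi)=0$ for all such $\phi$.

By Echeverría's theorem, a probability with this property is the marginal of a stationary solution of the martingale problem (Ethier and Kurtz, 1986, Theorem 4.9.17). That problem is well posed, so $\nu=\nu_0$. The moment bounds extend the convergence to functions of polynomial growth and to $L^1$.

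(ii) The first bound follows from the triangle and Cauchy–Schwarz inequalities. For the second, the errors of different windows are independent. Hence, for $j\ne j'$, the covariance of $\rho_j$ and $\rho_{j'}$ equals that of their conditional expectations given $Y$. These depend only on the path in their windows. Davydov's (1968) inequality gives, for $|j-j'|\ge2$,
$$
|\operatorname{cov}(\rho_j,\rho_{j'})|\le C\,\mathfrak a(|j-j'|-1)^{1/2}\|\rho_j\|_4\|\rho_{j'}\|_4 .
$$
So the variance of the sum is at most $C\sum_j\|\rho_j\|_4^2\le C\delta$. ∎

**Proof of Proposition 5.5.** The martingale central limit theorem and Lemma 5.4(i) give $\Delta_N^\beta\to\mathcal N(0,C_\beta)$. The vector $\Delta_N^\alpha$ is a sum of independent centered terms with total covariance $\bar J_N(\alpha_N)$. The fourth moments of their $p$-th coordinates sum to at most $C/n_p\to0$. Lyapunov's theorem gives the second marginal limit. Both marginals are bounded in $L^2$.

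It remains to prove asymptotic independence. Fix $z$ and let $\theta_N'=(\beta_N+z/\sqrt T,\alpha_N)$. Let $L_N$ be the Girsanov density of the path and errors under $\theta_N'$ with respect to $\theta_N$. Then
$$
\log L_N=z^\top\Delta_N^\beta-\tfrac12z^\top C_\beta z+o_P(1).
$$
Both $L_N$ and its limit in law have mean one, so $L_N$ is uniformly integrable.

Regard $\Delta_N^\alpha(\theta_N')$ as a functional of the path and errors. It is obtained from $\Delta_N^\alpha(\theta_N)$ by the shift in Lemma 5.2(iii), with $\varepsilon=T^{-1/2}$ and the regular adapted process
$$
f=\sqrt T\{F(Y;\beta_N)-F(Y;\beta_N+z/\sqrt T)\}.
$$
By Lemma 5.1(ii),
$$
\frac{(1+\sqrt{\delta m_{j,p}})^2}{n_p}\le C\delta\pi_j,\qquad\text{where }\pi_j=\frac1T+\sum_p\frac{m_{j,p}}{n_p}\ \text{ and }\ \sum_j\pi_j\le C. \tag{5}
$$
Lemma 5.4(ii) now gives $\|\Delta_N^\alpha(\theta_N')-\Delta^\alpha_N(\theta_N)\|_2\le C\sqrt\delta$. For bounded Lipschitz $g$, therefore,
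$$
\mathbb E_{\theta_N}[L_N\,g(\Delta_N^\alpha(\theta_N))]=\mathbb E_{\theta_N'}g(\Delta_N^\alpha(\theta_N'))+o(1)=\mathbb E_{\theta_N}g(\Delta_N^\alpha(\theta_N))+o(1).
$$
Any joint limit $(\Delta^\beta,\Delta^\alpha)$ thus satisfies $\mathbb E[e^{z^\top\Delta^\beta}g(\Delta^\alpha)]=\mathbb Ee^{z^\top\Delta^\beta}\,\mathbb Eg(\Delta^\alpha)$ for all $z$ and $g$. Uniqueness of Laplace transforms gives independence. ∎

**Proof of Proposition 5.6.** *Diffusion and error parameters.* Since $\Omega$ is affine in $\alpha$,
$$
R_\alpha(\mathcal S(\gamma)-\alpha_N)=\bar J_N(\gamma)^{-1}R_\alpha^{-1}\Big[\sum_i\operatorname{Tr}\{H_p(s_i;\gamma)(Z_iZ_i^\top-\Omega(s_i;\alpha_N))\}\Big]_p=G(\gamma)+D(\gamma).
$$
Here $G$ is the same expression with $Z_i^\circ$ in place of $Z_i$, and $D$ is the remainder.

By independence and Lemma 5.1(iii), each derivative of $G$ is bounded in $L^2$. By Lemma 5.2(iii) and (5), each derivative of $D$ is a sum over windows to which Lemma 5.4(ii) applies. Sobolev embedding on $\Theta_\alpha$ yields
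$$
\mathbb E\|G\|_{C^1}\le C,\qquad\mathbb E\|D\|_{C^1}\le C\sqrt{T\delta}.
$$
Under (D) or (M), it also yields $\mathbb E\sup_\gamma|D-\bar D|\to0$, where $\bar D=\mathbb ED$. Since $|R_\alpha^{-1}|\le C\sqrt{\delta/T}$, the two displayed bounds alone show that $\gamma_1$ and $\tilde\alpha_N$ are consistent.

Now assume (D) or (M), and define
$$
\gamma_1^*=\Pi\big(\alpha_N+R_\alpha^{-1}\bar D(\gamma_0)\big),\qquad\alpha_N^*=\alpha_N+R_\alpha^{-1}\bar D(\gamma_1^*).
$$
Then $|R_\alpha(\alpha_N^*-\alpha_N)|\le C\sqrt{T\delta}$ and $|\alpha_N^*-\alpha_N|\le C\delta$. Also $\gamma_1-\gamma_1^*=O_P(\sqrt{\delta/T})$, so $\bar D(\gamma_1)-\bar D(\gamma_1^*)=O_P(\delta)$. The projections are inactive with probability tending to one. Hence
$$
R_\alpha(\tilde\alpha_N-\alpha_N^*)=G(\gamma_1)+o_P(1)=G(\alpha_N)+o_P(1)=\bar J_N(\alpha_0)^{-1}\Delta_N^\alpha+o_P(1).
$$

*Drift parameter.* Put $F_0=F(\cdot;\beta_0)$. By Lemmas 5.3 and 5.4(i), $M/T$ and its first two derivatives converge in $L^1$, for each $\beta$, to $\int(F-2F_0)F^\top d\nu_0$ and its derivatives. The bound on third derivatives and Morrey's inequality give equicontinuity. Thus $M/T$ converges in $C^2(\overline\Theta_\beta)$ in probability, and $\mathbb EM/T$ converges in $C^2(\overline\Theta_\beta)$.

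Up to a constant, the limiting objective function is
$$
\int(F-F_0)^\top\Gamma_0^{-1}(F-F_0)\,d\nu_0 .
$$
By (A3), its unique minimizer is $\beta_0$, where its Hessian is $2C_\beta$. Hence $\tilde\beta_N$ is consistent.

Assume again (D) or (M). Let $\Gamma_*$ correspond to $\alpha_N^*$, and let $\beta_N^*$ minimize $\operatorname{Tr}(\Gamma_*^{-1}\mathbb EM(\beta))/T$. Then $\beta_N^*\to\beta_0$. For any symmetric matrix $A$,
$$
\nabla_\beta\operatorname{Tr}(AM_j^\circ)(\beta_N)=-2\int_{T_{j-1}}^{T_j}\partial_\beta F(Y_t;\beta_N)^\top A\Sigma_N\,dW_t ,
$$
which is centered. By Lemma 5.3, the gradient of the deterministic objective at $\beta_N$ is therefore $O(\sqrt\delta)$. Strong convexity near $\beta_0$ gives $|\beta_N^*-\beta_N|\le C\sqrt\delta$.

By Lemma 5.3 again, the variables
$$
\rho_j=T^{-1/2}\big\{\nabla_\beta\operatorname{Tr}(\Gamma_*^{-1}M_j)(\beta_N^*)-\nabla_\beta\operatorname{Tr}(\Gamma_N^{-1}M_j^\circ)(\beta_N)\big\}
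$$
satisfy $\|\rho_j\|_4^2\le C\delta/T$. Their sum is centered, by the choice of $\beta_N^*$. Lemma 5.4(ii) gives
$$
T^{-1/2}\nabla_\beta\operatorname{Tr}(\Gamma_*^{-1}M)(\beta_N^*)=-2\Delta_N^\beta+o_P(1).
$$
Replacing $\Gamma_*$ by $\tilde\Gamma_N$ changes the left side by $O_P(\sqrt{T/n})=o_P(1)$. A Taylor expansion of the first-order condition for $\tilde\beta_N$ gives $\sqrt T(\tilde\beta_N-\beta_N^*)=C_\beta^{-1}\Delta_N^\beta+o_P(1)$. ∎

**Proof of Proposition 5.7.** *Step 1: one window.* Suppose first that $F$ has compact support in $y$. Write window $j$ as $[0,\bar t\,]$ and fix its initial state $y=(x,v)$. Add the four exact measurements $X_0,V_0,X_{\bar t},V_{\bar t}$. Let $(\bar Z_i,\bar s_i,\bar e_i,\bar\zeta_i)$ be the system (3) of the enlarged scheme. The measurements in the window and $Y_{\bar t}$ are linear functions of $(y,\bar Z)$, with coefficients that do not depend on $\theta$.

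Under a reference probability $\mathbb Q$, let $B$ be a Brownian motion independent of the $\bar\zeta_i$. Set $V_t=v+\Sigma B_t$, $X_t=x+\int_0^tV_u\,du$ and
$$
g_t=\Sigma^{-1}F(Y_t;\beta),\qquad W_t=B_t-\int_0^tg_u\,du,\qquad\mathcal E=\exp\Big(\int g^\top dB-\tfrac12\int|g|^2dt\Big).
$$
Girsanov's theorem gives $\mathbb E_{\theta,y}\phi(\bar Z)=\mathbb E_{\mathbb Q}[\phi(\bar Z)\mathcal E]$.

Since $F$ and its first derivatives are bounded and continuous, $\mathcal E$ is continuously differentiable in $\theta$, and Malliavin differentiable, in every $L^q(\mathbb Q)$. The $\theta$-derivative of $\log\mathcal E$ is $\int(\partial_\theta g)^\top dW$, where $B$ is held fixed. Its Malliavin derivative is
$$
f_t=g_t+\int_t^{\bar t}\Sigma\{(u-t)\partial_xF+\partial_vF\}(Y_u;\beta)^\top\Sigma^{-1}dW_u .
$$

Let $\phi\in C_b^1$. Differentiating in $\beta$ gives the weight $\int\partial_\beta F^\top\Sigma^{-1}dW$.

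Now let a dot denote $\partial_p$. Put $B_i=\int\bar e_i\,dB$ and $\xi_i=(B_i,\bar\zeta_i)$. Then $\bar Z_i=P(\bar s_i)\xi_i$, where
$$
P(s)=\big[\sqrt s\,\Sigma,\ \sqrt{1-s}\,\Lambda^{1/2}\big],\qquad PP^\top=\Omega .
$$
Define the bounded $2d\times2d$ matrix function
$$
A=P^\top\Omega^{-1}\dot P-\dot P^\top\Omega^{-1}P+P^\top\Omega^{-1}P\dot P^\top\Omega^{-1}P .
$$
It has three properties:
$$
PA=\dot P,\qquad\xi^\top A\xi-\operatorname{Tr}A=\ell_p(s,P\xi;\alpha),\qquad|A^{11}(s)|\le C\omega_p(s). \tag{6}
$$
The first follows by multiplication. For the second, the first two terms of $A$ form an antisymmetric matrix, and the symmetric part of $P\dot P^\top$ is $\dot\Omega/2$. For the third, the upper left block is
$$
A^{11}=s\big(\Sigma\Omega^{-1}\dot\Sigma-\dot\Sigma\Omega^{-1}\Sigma+\Sigma\Omega^{-1}P\dot P^\top\Omega^{-1}\Sigma\big).
$$
This is always $O(s)$. For a coordinate of $\lambda$, we have $\dot\Sigma=0$ and $P\dot P^\top=O(1-s)$.

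Write $A_i=A(\bar s_i)$. By (6), the derivative of $\phi(\bar Z)$ is $\sum_i\nabla_{\xi_i}\phi\cdot A_i\xi_i$. Gaussian integration by parts (Nualart, 2006, Section 1.2) gives
$$
\mathbb E_{\mathbb Q}[\nabla_{\xi_i}(\phi\mathcal E)\cdot A_i\xi_i]=\mathbb E_{\mathbb Q}[\phi\mathcal E\,(\xi_i^\top A_i\xi_i-\operatorname{Tr}A_i)].
$$
Moreover, $\nabla_{\xi_i}\log\mathcal E=(f_i,0)$ with $f_i=\int\bar e_if\,dt$. Hence $\partial_p\mathbb E_{\theta,y}\phi=\mathbb E_{\theta,y}[\phi\,\Xi_{j,p}]$, where
$$
\Xi_{j,p}=\sum_i\ell_p(\bar s_i,\bar Z_i;\alpha)+\int\dot g^\top dW-\sum_if_i^\top(A_i^{11}B_i+A_i^{12}\bar\zeta_i). \tag{7}
$$
Let $\Xi_j$ collect the weights for $\beta$ and $\alpha$. Taking $\phi=1$ shows that $\mathbb E_{\theta,y}\Xi_j=0$ for every $y$.

*Step 2: all windows.* Integrating along a segment gives (4) for one window. Both sides define finite signed measures, so the identity extends to bounded measurable $\phi$.

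Consider the kernel that sends $y$ to the joint law of the window's measurements and terminal state. Along the segment, its increments are integrals of signed kernels whose total variation is bounded uniformly in $y$, for fixed $N$. The law of the data is a marginal of the composition of these kernels. The product rule, justified by Fubini's theorem, and the Markov property give (4) with $\Xi_N=\sum_j\Xi_j$. The $\Xi_j$ are martingale differences.

*Step 3: general $F$.* Define the weights by the same formulas, with $B_t=\Sigma^{-1}(V_t-v)$. By (A1), (A2) and BDG, $f$ and $g$ are regular, $\|\dot g_t\|_q\le C$, and the weights are square integrable.

Fix $N$. Multiply $F$ by a smooth cutoff with bounded gradient that equals one for $|y|\le\varrho$ and zero for $|y|\ge2\varrho$. Drive both equations by the same $W$ and use the same errors. The data and weights then coincide unless $\sup_{t\le T}|Y_t|\ge\varrho$.

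By (1), (A1) and (A2), this event has probability $O(\varrho^{-q})$ for every $q$, uniformly in $\theta$. The $L^2$ norms of the truncated weights grow at most polynomially in $\varrho$. They therefore converge in $L^1$, uniformly in $\theta$. Both (4) and the martingale property pass to the limit.

*Step 4: size of the remainder.* The $\beta$-component of $\Xi_N$ equals $\sqrt T\Delta_N^\beta$. In (7), write $B_i=\int\bar e_i\,dW+\int\bar e_ig\,dt$. We bound the terms as follows.

- Lemma 5.2(iii), with the bound of part (i), replaces $\bar Z_i$ by $\bar Z_i^\circ$.
- Lemma 5.2(i) and (6) control $\sum_if_i^\top A_i^{11}\int\bar e_i\,dW$.
- The sum containing $\int\bar e_ig\,dt$ is at most $C\|f\|\|g\|$ in absolute value.
- Given $Y$, the sum containing $\bar\zeta_i$ is centered Gaussian with variance at most $C\|f\|^2$.
- The integral $\int\dot g^\top dW$ is bounded in $L^2$.

Lemma 5.1(iv) gives $\sum_i\omega_p(\bar s_i)^2\le m_{j,p}+C$. Therefore
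$$
\Big\|\Xi_{j,p}-\sum_i\ell_p(\bar s_i,\bar Z_i^\circ;\alpha)\Big\|_2\le C(1+m_{j,p})^{1/4}.
$$

We now remove the four added measurements. Within the window, $Z^\circ$ is a linear function of $\bar Z^\circ$ that does not depend on $\theta$. So the Gaussian score of $Z^\circ$ is the conditional expectation, given $Z^\circ$, of that of $\bar Z^\circ$. The squared $L^2$ distance between the two scores is then the difference of their Fisher informations,
$$
\sum_i\iota(\bar s_i)-\sum_i\iota(s_i),\qquad\iota=\operatorname{Tr}(H_p\,\partial_p\Omega).
$$
This is at most $C$, by Lemma 5.1(iv).

The total remainders of the windows are martingale differences, hence orthogonal. It follows that
$$
\|n_p^{-1/2}\Xi_{N,p}-\Delta_{N,p}\|_2^2\le\frac C{n_p}\sum_j(1+m_{j,p})^{1/2}\le C\,\frac{T+\sqrt{Tn_p}}{n_p}\le C\sqrt\delta .\qquad\blacksquare
$$

**Proof of Proposition 5.8.** By Propositions 5.5 and 5.6, each coordinate of $R_N(\tilde\theta_N-\theta_N^*)$ has a nondegenerate centered normal limit. Its median therefore tends to zero. Since $R_N$ is diagonal, for every sequence $\theta_N\to\theta_0$,
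$$
U_N:=R_N\{\tilde\theta_N-\theta_N-b_N(\theta_N)\}=\mathcal I^{-1}\Delta_N(\theta_N)+o_P(1). \tag{8}
$$

We may assume $z_N\to z$. Put $\theta^t=\theta_N+tR_N^{-1}z_N$ and $c_N(t)=tz_N+R_N\{b_N(\theta^t)-b_N(\theta_N)\}$. For fixed $t\in[0,1]$, applying (8) to the sequence $\theta^t$ gives
$$
U_N=c_N(t)+\mathcal I^{-1}\Delta_N(\theta^t)+o_P(1)\qquad\text{under }\mathbb P_{\theta^t}. \tag{9}
$$
Fix a vector $\xi$ and let $\Psi_N(t)=\mathbb E_{\theta^t}e^{\mathrm i\xi^\top U_N}$. Then
$$
\Psi_N(t)=\exp\{\mathrm i\xi^\top c_N(t)-\tfrac12\xi^\top\mathcal I^{-1}\xi\}+o(1).
$$
By Proposition 5.7, $\Psi_N$ is absolutely continuous, with the uniformly bounded derivative
$$
\Psi_N'(t)=\mathbb E_{\theta^t}\big[e^{\mathrm i\xi^\top U_N}z^\top\Delta_N(\theta^t)\big]+o(1).
$$
For $\Delta\sim\mathcal N(0,\mathcal I)$, we have $\mathbb E[e^{\mathrm i\xi^\top\mathcal I^{-1}\Delta}z^\top\Delta]=\mathrm i\xi^\top z\,e^{-\xi^\top\mathcal I^{-1}\xi/2}$. Thus (9) and Proposition 5.5 give $\Psi_N'(t)-\mathrm i\xi^\top z\,\Psi_N(t)\to0$.

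By dominated convergence, $\Psi_N(1)-e^{\mathrm i\xi^\top z}\Psi_N(0)\to0$. Hence $e^{\mathrm i\xi^\top(c_N(1)-z)}\to1$ for every $\xi$. Lévy's continuity theorem gives $c_N(1)\to z$, which is the claim. ∎

### A.2 Proofs from Section 3

**Proof of Theorem 3.1.** This is the first assertion of Proposition 5.6, with $\theta_N=\theta_0$. ∎

**Proof of Theorem 3.2.** The normalization in the theorem differs from $\mathcal I_N^{1/2}R_N$ by a deterministic orthogonal matrix. It therefore suffices to show that the error multiplied by $R_N$ tends to $\mathcal N(0,\mathcal I)$. For $\tilde\theta_N$ under (D), this follows from Propositions 5.5 and 5.6.

For $\hat\theta_N$, let $U_N$ be as in (8) with $\theta_N=\theta_0$. Put $\varrho_N=\sqrt T(\delta+1/T)^{1/4}$, so that $1+\sqrt{T\delta}=o(\varrho_N)$ and $\varrho_N=o(\sqrt T)$. The convex sets
$$
\mathcal K_N=\{\theta:|R_N(\theta-\theta_0)|\le\varrho_N\}
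$$
shrink to $\theta_0$. Proposition 5.8 holds for arbitrary sequences, so
$$
\varepsilon_N=\sup\big\{|R_N(b_N(\theta)-b_N(\theta'))|:\ \theta,\theta'\in\mathcal K_N,\ |R_N(\theta-\theta')|\le1\big\}\to0 .
$$
Subdividing the segment from $\theta_0$ to $\theta\in\mathcal K_N$ gives
$$
|R_N(b_N(\theta)-b_N(\theta_0))|\le\varepsilon_N\big(1+|R_N(\theta-\theta_0)|\big). \tag{10}
$$

Let $x_k=|R_N(\theta^{(k)}-\theta_0)|$, and take $N$ so large that $\varepsilon_N\le1/2$ and $\mathcal K_N\subset\Theta$. By Proposition 5.6 and (8), with probability tending to one, $x_0\le\varrho_N$ and $2|U_N|+1\le\varrho_N$. On this event, induction with (10) shows that all iterates stay in $\mathcal K_N$ and that
$$
x_{k+1}\le|U_N|+\tfrac12(1+x_k).
$$
Hence $x_k\le2|U_N|+1+2^{-k}\varrho_N$, which is $O_P(1)$ for $k=\lceil\log_2T\rceil$. One more application of (10) gives
$$
R_N(\hat\theta_N-\theta_0)=U_N+o_P(1). \tag{11}
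$$
Now use (8) and Proposition 5.5. ∎

**Proof of Theorem 3.3.** We may assume $z_N\to z$. Keep the notation of the proof of Proposition 5.8, with $\theta_N=\theta_0$. Put $\upsilon=z^\top\mathcal Iz$ and $S_N=z^\top\mathcal IU_N$, which is a function of the data.

By Proposition 5.8, $c_N(t)\to tz$. Then (9) and Proposition 5.7 show that
$$
r_N(t):=z_N^\top R_N^{-1}\Xi_N(\theta^t)-S_N+t\upsilon\to0\qquad\text{in }\mathbb P_{\theta^t}\text{-probability}.
$$
Let $\chi\ge0$ be continuous with compact support, and let $\phi$ be a function of the data with $|\phi|\le1$. By (4) and the product rule,
$$
\mathbb E_{\theta^1}[\phi\chi(S_N)e^{-S_N+\upsilon/2}]-\mathbb E_{\theta_0}[\phi\chi(S_N)]=\int_0^1\mathbb E_{\theta^t}\big[\phi\chi(S_N)e^{-tS_N+t^2\upsilon/2}\,r_N(t)\big]dt .
$$
The exponential is bounded on the support of $\chi$, and $\chi(S_N)r_N(t)$ is bounded in $L^2$. So the right side tends to zero, uniformly in $\phi$.

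Let $L_N$ be the likelihood ratio in the theorem. Taking the supremum over $\phi$ gives
$$
\mathbb E_{\theta_0}\big[\chi(S_N)\,|L_Ne^{-S_N+\upsilon/2}-1|\big]\to0 .
$$
Since $S_N$ is tight and $\chi$ is arbitrary, $\log L_N=S_N-\upsilon/2+o_P(1)$. Equation (11) finishes the proof. ∎

### A.3 Proofs for the designs and the example

**Proof of Proposition 4.1.** Use equal cells of length $\delta\in[3\rho,4\rho]$. In each cell, form the precision-weighted averages $\bar O,\bar O'$ of the positions in its first and last open subintervals of length $\rho$. If a subinterval contains an exact position, use that position alone. Both averages have $Q_2\le\rho^3$, and their weighted times satisfy $\bar t'-\bar t\ge\rho$. Set
$$
\widehat V_l=\frac{\bar O'-\bar O}{\bar t'-\bar t},\qquad\widehat X_l=\bar O-(\bar t-u_l)\widehat V_l .
$$
These have the required coefficients $(c_x,c_v)$, with $|\varphi|\le C$ on the cell and $Q_2\le C\rho$. ∎

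**Proof of Corollary 4.2.** Proposition 4.1 applies with $\rho=2h$. All $s_i$ equal one, so $J_N(\alpha_0)=nC_\sigma/2$. Distinct evaluations of a $C^1$ function and its derivative are linearly independent. Each window therefore has two fewer contrasts than measurements. Thus $n=N-O(T)\sim N$. ∎

**Proof of Corollary 4.3.** Proposition 4.1 applies with $\rho=2\max\{h,(\tau^2h)^{1/4}\}$.

In a window with $m+2$ observations, the second differences form a basis of the contrasts. Let $\mathsf D$ be the $m\times m$ tridiagonal matrix with entries $(-1,2,-1)$. In this basis,
$$
Q_1=h^3(I-\mathsf D/6),\qquad Q_2=\tau^2\{\mathsf D^2+\operatorname{diag}(1,0,\dots,0,1)\}.
$$
Without the last diagonal matrix, the eigenvalues would be $s(\pi k/(m+1))$, $1\le k\le m$, where
$$
s(\vartheta)=\frac{2+\cos\vartheta}{2+\cos\vartheta+48\kappa\sin^4(\vartheta/2)} .
$$
The two pairs of forms agree on a subspace of codimension two, and $s$ is monotone. Lemma 5.1(iv) and a Riemann sum give, for Lipschitz $g$ and uniformly in $\kappa$,
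$$
\sum_ig(s_i)=\frac N\pi\int_0^\pi g(s(\vartheta))\,d\vartheta+O(T).
$$
This proves the formula for $J_N$. If $\kappa$ has a finite positive limit, the limiting function $s$ is not constant. Then (A5) follows from the strict Cauchy–Schwarz inequality.

Let $\kappa\to\infty$. Then $s(\kappa^{-1/4}x)\to(1+x^4)^{-1}$, and it is bounded by $C(1+x^4)^{-1}$. Put $N_*=N\kappa^{-1/4}=T(\tau^2h)^{-1/4}$, so that $T=o(N_*)$. Dominated convergence gives
$$
n\asymp N_*,\qquad n'\sim N,\qquad\sum_is_i(1-s_i)=O(N_*)=o(\sqrt{nn'}).
$$
Hence (A5) holds, and the off-diagonal block of $\bar J_N$ tends to zero. A subsequence argument now gives (A5) whenever $\liminf\kappa>0$.

The same substitution shows that the $\sigma$-block of $J_N(\alpha_0)/N_*$ tends to $J_\infty$. For $d=1$, use $\int_0^\infty(1+x^4)^{-2}dx=3\pi/(8\sqrt2)$. ∎

**Verification for the Kramers oscillator.** Assumption (A1) is clear. There is an invariant density proportional to $\exp\{-2\eta(U(x)+v^2/2)/\Gamma\}$. It is positive, and $v,x,x^3$ are linearly independent, which gives (A3).

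Following Mattingly, Stuart and Higham (2002), take
$$
\mathcal V=\tfrac12v^2+U(x)+\tfrac\eta2xv+\tfrac{\eta^2}4x^2+C_0 ,
$$
with $C_0$ so large that $\mathcal V\asymp1+v^2+x^4$. Then
$$
\mathcal A_\theta\mathcal V=-\tfrac\eta2\big(v^2+xU'(x)\big)+\tfrac12\Gamma,\qquad|\partial_v\mathcal V|^2\le C\mathcal V .
$$
Thus $\mathcal A_\theta\mathcal V^q\le-c\mathcal V^q+C$ for each $q\ge1$, uniformly in $\theta$. This gives non-explosion and the moment bounds.

By Itô's formula,
$$
\int_0^1F\,dV=-\tfrac\eta2(V_1^2-V_0^2-\Gamma)-[U'(X_t)V_t]_0^1+\int_0^1U''(X_t)V_t^2\,dt .
$$
The Girsanov density relative to the force-free process is therefore bounded below on bounded sets of paths. The force-free Gaussian bridge between two points of a compact set stays in a fixed ball with probability at least $1/2$. So the time-one transition density is bounded below on compact sets, uniformly in $\theta$.

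Harris' theorem, in the form of Hairer and Mattingly (2011), turns such a drift inequality and a minorization on level sets into uniqueness of the invariant law $\nu_\theta$ and the bound
$$
\|\mathbb P_{\theta,y}(Y_k\in\cdot)-\nu_\theta\|_{TV}\le Ce^{-ck}\,\mathcal V(y).
$$
Its constants depend only on those in the two hypotheses. This completes (A2) and gives $\mathfrak a(k)\le Ce^{-ck}$, hence (M). ∎
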